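# LOGARITHMIC WORST-CASE RATES FOR A CONSTANT-STEP HALPERN–ISHIKAWA ALGORITHM FOR TWO OR MORE LIPSCHITZ PSEUDOCONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last-iterate residual of the cyclic algorithm of Woldeamanuel, Sangago and Zegeye for $N$ pseudocontractive $L$-Lipschitz mappings with a common fixed point in a Hilbert space. We assume that $L>1$, that the two step sizes are admissible constants, and that the anchoring weights are $(n+1)^{-\nu}$ with $0<\nu\le1$. For $N=1$ the worst-case residual is bounded by a negative power of $n$. For every $N\ge2$ it lies between two negative powers of $\log n$. The lower bound holds for single-valued mappings, all but one of them nonexpansive. Two examples show that no uniform rate need exist if the step sizes vary or if the mappings are only hemicontractive.

**Keywords:** Common fixed point; Halpern–Ishikawa algorithm; Lipschitz pseudocontractive mapping; Lower bound; Rate of asymptotic regularity.

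**2020 AMS Subject Classification:** 47H10, 47J26, 65J15.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $CB(K)$ for the nonempty closed bounded subsets of $K$ and $D$ for the Hausdorff metric. A mapping $T:K\to CB(K)$ has fixed point set $F(T)=\{x:x\in Tx\}$. It is *$L$-Lipschitz* if $D(Tx,Ty)\le L\|x-y\|$, *nonexpansive* if this holds with $L=1$, and *pseudocontractive* if
$$\langle u-v,x-y\rangle\le\|x-y\|^2,\qquad \forall x,y\in K,\ u\in Tx,\ v\in Ty.$$
A single-valued $T$ with $F(T)\ne\emptyset$ is *hemicontractive* if the last inequality holds whenever $y\in F(T)$.

Combining the methods of Halpern [5] and Ishikawa [6], Woldeamanuel, Sangago and Zegeye [12] studied the scheme $x_1=w\in K$,
$$
\begin{cases}
y_m=(1-\beta_m)x_m+\beta_mu_m, & u_m\in T_mx_m,\\
z_m=(1-\gamma_m)x_m+\gamma_mw_m, & w_m\in T_my_m,\\
x_{m+1}=\alpha_mw+(1-\alpha_m)z_m,
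\end{cases}\tag{1}
$$
where $\|u_m-w_m\|\le2D(T_mx_m,T_my_m)$ and the index of $T_m$ is read modulo $N$. Let $T_1,\dots,T_N$ be $L$-Lipschitz and pseudocontractive, with $\mathcal F=\bigcap_iF(T_i)\neq\emptyset$. Their Theorem 4.1 gives strong convergence to the point of $\mathcal F$ nearest to $w$ when $\alpha_m\to0$, $\sum\alpha_m=\infty$, and $\gamma_m\le\beta_m$ stay in a compact subset of $(0,1/(\sqrt{4L^2+1}+1))$. It answers their question whether the theorem for one mapping extends to finite families, but it gives no rate.

The distance to the limit admits no uniform rate even for linear nonexpansive mappings, so we measure progress by the residual
$$R(x)=\max_{1\le i\le N}d(x,T_ix).$$
Polynomial residual bounds are known for several related methods. Halpern's iteration for one nonexpansive mapping achieves $O(1/n)$ (Sabach and Shtern [10], Lieder [9]). For one monotone Lipschitz operator, the last extragradient iterate has residual $O(n^{-1/2})$ (Gorbunov et al. [4], Cai et al. [1]), and anchored variants achieve $O(1/n)$ (Yoon and Ryu [13], Chen [2]). There are also quantitative versions of Ishikawa's theorem [8] and of the cyclic Halpern theorem for nonexpansive mappings [3].

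**Question:** Can the theorem of [12] be strengthened to a uniform polynomial bound on $R(x_n)$?

We show that, for constant steps and power weights, it can for one mapping and cannot for two or more when $L>1$. In section three we prove a logarithmic upper bound for every $N$ and a polynomial one for $N=1$. In section four we prove the main result, a logarithmic lower bound for $N\ge2$. We then show that the upper bound extends neither to variable steps nor to hemicontractive mappings.

## 2. Preliminaries

Except in Example 4.2, we fix $N\ge1$, $L>1$ and
$$\alpha_m=(m+1)^{-\nu},\quad 0<\nu\le1,\qquad \beta_m=\beta,\quad\gamma_m=\gamma,\quad 0<\gamma\le\beta<\frac1{\sqrt{4L^2+1}+1}.\tag{2}$$
In particular $\beta<1/3$. The letters $c,C$ denote positive constants that depend only on these parameters and may change from line to line.

**Definition 2.1.** The *worst-case residual* $\mathcal R_n$ is the supremum of $R(x_n)$ over all $H$ and $K$, all $L$-Lipschitz pseudocontractive $T_1,\dots,T_N:K\to CB(K)$, and all sequences (1) such that $\|w-p\|\le1$ for some $p\in\mathcal F$.

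For such a sequence put $a_m=x_m-u_m$, $d_m=x_m-w_m$, $\omega_m=(a_m,d_m)$ and $B=\{q\in K:\|q-p\|\le1\}$. Define the quadratic form
$$Q(a,d)=2\gamma\beta\langle d-\beta a,a\rangle-\gamma^2\|d\|^2.$$
Maximizing over $a$ shows that $Q(a,d)\le\frac\gamma2\|d\|^2$. The next lemma extends the basic estimate of [12] to approximate fixed points and to pairs of iterates.

**Lemma 2.1.** *Let $c_0=\gamma\beta(1-2\beta-4L^2\beta^2)>0$. Then $x_m\in B$ for all $m$, and there is a constant $C_0$ such that:*

1. *$\|d_m\|\le2\|a_m\|$, $\ Q(\omega_m)\ge c_0\|a_m\|^2$ and $\|x_{m+1}-x_m+\gamma d_m\|\le2\alpha_m$;*
2. *$\|x_{m+1}-q\|^2\le\|x_m-q\|^2-c_0\|a_m\|^2+C_0R(q)+C\alpha_m$ for $q\in B$;*
3. *$\|x_{i+1}-x_{j+1}\|^2\le\|x_i-x_j\|^2-Q(\omega_i-\omega_j)+C(\alpha_i+\alpha_j)$ for $i\equiv j\pmod N$, where $|Q(\omega_i-\omega_j)|\le C(\|a_i\|^2+\|a_j\|^2)$;*
4. *$R(x_m)\le C(\|a_m\|+\dots+\|a_{m+N-1}\|+\alpha_m)$.*

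**Proof.** The selection rule gives $\|d_m-a_m\|\le2L\beta\|a_m\|\le\|a_m\|$. Since
$$Q(a,d)=\gamma\beta\big((1-2\beta)\|a\|^2-\|a-d\|^2\big)+\gamma(\beta-\gamma)\|d\|^2,$$
the first two inequalities of part 1 follow. For all $x,a,d\in H$,
$$\|x-\gamma d\|^2=\|x\|^2-2\gamma\beta\langle a,x\rangle-2\gamma\langle d-\beta a,x-\beta a\rangle-Q(a,d).\tag{3}$$
Note that $z_m=x_m-\gamma d_m$, $y_m=x_m-\beta a_m$ and $y_m-w_m=d_m-\beta a_m$. For $e\in q-T_mq$, pseudocontractivity gives
$$\langle a_m-e,x_m-q\rangle\ge0,\qquad\langle d_m-\beta a_m-e,y_m-q\rangle\ge0.$$
Hence, by (3),
$$\|z_m-q\|^2\le\|x_m-q\|^2-c_0\|a_m\|^2+2\|e\|(\|x_m-q\|+\|y_m-q\|).$$
Taking $q=p$ and $e=0$, we get by induction that $x_m,z_m\in B$ and $\|a_m\|\le C$. Thus $\|x_{m+1}-z_m\|\le2\alpha_m$, which completes part 1. Taking the infimum over $e$ gives part 2.

For part 3, apply (3) to $x_i-x_j$, $a_i-a_j$ and $d_i-d_j$. Both inner products are nonnegative because $T_i=T_j$. Part 4 follows from part 1, since each function $d(\cdot,T_i\,\cdot)$ is $(1+L)$-Lipschitz. ∎

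The extragradient update is known to lack the cocoercivity of the proximal update [4]. The following lemma produces a controlled expansion for the Ishikawa step: while one coordinate $s$ is near a prescribed level, the step multiplies other coordinates by prescribed factors. The logarithmic cutoff in the proof is the familiar device of a slowly varying rotation (cf. John [7]).

**Lemma 2.2.** *There are $\Gamma_*,\delta,\delta'\in(0,1)$, depending only on $L,\beta,\gamma$, with the following property. Let $I$ be a finite set, $r>0$ and $0\le\Gamma_j\le\Gamma_*$ for $j\in I$. Then there is a single-valued $L$-Lipschitz pseudocontractive mapping $T$ of $\mathbb R^I\times\mathbb R^I\times\mathbb R$ such that:*

1. *the last coordinate of $T$ vanishes identically, and $T(0,0,s)=0$ for all $s$;*
2. *if $x=(\xi,v,s)$ satisfies*
$$\sum_j\Gamma_j\xi_j^2\le\delta^2r^2,\qquad\|v\|\le\delta'r,\qquad|(2-\gamma)s/r-1|\le\beta/3,\tag{4}$$
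*then the point $(\hat\xi,\hat v,\hat s)=(1-\gamma)x+\gamma T((1-\beta)x+\beta Tx)$ has $\hat\xi_j=(1+\Gamma_j)\xi_j$ and $\|\hat v\|\le\delta'r$.*

**Proof.** Put $\eta=\min\{\beta^2,(L-1)/2\}$ and
$$\psi(e)=\gamma\Big[(1-\eta e)\Big(1-\beta\eta e+\frac{\beta^2e}{1-\beta}\Big)-1\Big].$$
Then $\psi(0)=0$ and $\psi'(0)=\gamma\big(\beta^2/(1-\beta)-(1+\beta)\eta\big)>0$. So, if $\Gamma_*$ is small, there are $\epsilon_j\in[0,\eta]$ with $\psi(\epsilon_j^2)=\Gamma_j$ and $\epsilon_j^2\le C\Gamma_j$.

Let $\phi_j:\mathbb R\to[-1,1]$ be the continuous function with
$$\phi_j(t)=1\ \text{ if }(2-\gamma)t\ge1-\tfrac\beta3,\qquad\phi_j(t)=-\frac{\beta(1-\eta\epsilon_j^2)}{1-\beta}\ \text{ if }(2-\gamma)t\le1-\tfrac{2\beta}3,$$
and affine in between. It is $12/\beta$-Lipschitz. Put $t_1=\eta\beta/24$, $\delta'=t_1e^{-2/\eta}/3$ and
$$\chi(t)=\min\{1,\max\{0,\tfrac\eta2\log(t_1/t)\}\},\qquad\chi(0)=1.$$
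Thus $\chi=1$ on $[0,3\delta']$ and $\chi=0$ on $[t_1,\infty)$.

For $x=(\xi,v,s)$ write $Z=\Lambda(\xi,v):=((\epsilon_j\xi_j)_j,v)$ and $\theta_j=\chi(\|Z\|/r)\phi_j(s/r)$. Define
$$Tx=\Big(\big((1-\eta\epsilon_j^2)\xi_j-\theta_j\epsilon_jv_j\big)_j,\ (\theta_j\epsilon_j\xi_j)_j,\ 0\Big).$$
Part 1 is clear. Let $\Omega_x$ be the skew operator $(\zeta,v)\mapsto((\theta_jv_j)_j,(-\theta_j\zeta_j)_j)$. Then
$$x-Tx=((\eta\epsilon_j^2\xi_j)_j,v,s)+(\Lambda\Omega_xZ,0).$$

Take two points $x,x'$ with $\|Z'\|\le\|Z\|$, and write $\Omega_xZ-\Omega_{x'}Z'=\Omega_x(Z-Z')+Y$, where $Y=(\Omega_x-\Omega_{x'})Z'$. If $Z'=0$, then $Y=0$. Otherwise
$$\|Y\|\le\frac\eta2\|Z'\|\log\frac{\|Z\|}{\|Z'\|}+\|Z'\|\chi\Big(\frac{\|Z'\|}r\Big)\frac{12|s-s'|}{\beta r}\le\frac\eta2\big(\|Z-Z'\|+|s-s'|\big).$$
Since $\Omega_x$ is skew,
$$\langle(x-Tx)-(x'-Tx'),x-x'\rangle\ge\eta\big(\|Z-Z'\|^2+|s-s'|^2\big)-\|Y\|\,\|Z-Z'\|\ge0.$$
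So $T$ is pseudocontractive. Also $\|\Lambda\|\le1$ and $\|\Lambda\Omega_x\Lambda\|\le\eta$, so $T$ has Lipschitz constant at most $1+2\eta\le L$.

Choose $\delta$ so that (4) implies $\|(\epsilon_j\xi_j)_j\|\le\delta'r$. At a point $x$ satisfying (4) we have $\theta_j=1$. Hence $y=(1-\beta)x+\beta Tx$ has coordinates
$$\tilde\xi_j=(1-\beta\eta\epsilon_j^2)\xi_j-\beta\epsilon_jv_j,\qquad\tilde v_j=(1-\beta)v_j+\beta\epsilon_j\xi_j,\qquad\tilde s=(1-\beta)s.$$
Here $\|(\epsilon_j\tilde\xi_j)_j\|\le2\delta'r$, $\|\tilde v\|\le\delta'r$ and $(2-\gamma)\tilde s/r\le1-2\beta/3$. Therefore $\theta_j=-\beta(1-\eta\epsilon_j^2)/(1-\beta)$ at $y$, and the $\xi_j$-coordinate of $Ty$ is
$$(1-\eta\epsilon_j^2)\Big(\tilde\xi_j+\frac{\beta\epsilon_j}{1-\beta}\tilde v_j\Big)=(1-\eta\epsilon_j^2)\Big(1-\beta\eta\epsilon_j^2+\frac{\beta^2\epsilon_j^2}{1-\beta}\Big)\xi_j.$$
Thus $\hat\xi_j=(1+\psi(\epsilon_j^2))\xi_j$. Finally $|\theta_j|\le1/2$ at $y$, so the $v$-part of $Ty$ has norm at most $\delta'r$, and so does $\hat v$. ∎

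## 3. Upper bounds for a finite family of Lipschitz pseudocontractive multi-valued mappings

Both proofs in this section end with the hole-filling argument of Widman [11]. Fix a sequence as in Definition 2.1 and a large $n$. For integers $0\le S\le n^\nu/2$ put
$$E(S)=\sum_{m=n-S}^{n-1}\|a_m\|^2.$$
In this range $\alpha_m\le C\alpha_n$, and Lemma 2.1(2) with $q=p$ gives $E(S)\le C$.

**Theorem 3.1.** *Assume (2). There is $\kappa_1>0$, depending only on $N,L,\beta,\gamma,\nu$, such that $\mathcal R_n\le C(\log n)^{-\kappa_1}$ for all $n\ge2$.*

**Proof.** Since $R\le1+L$ on $B$, it suffices to treat large $n$. Define
$$\rho(S)=\inf_{q\in B}\big\{\|x_{n-S}-q\|^2+C_0SR(q)\big\}\in[0,1].$$
Summing Lemma 2.1(2), we get
$$\rho(S')+c_0\big(E(S)-E(S')\big)\le\rho(S)+C\alpha_nS,\qquad0\le S'\le S.\tag{5}$$

Now let $\log n\le S\le n^{\nu/10}$, so that $\alpha_nS^9\le1/S$. Since $E$ is bounded, there is a positive multiple $l\le S^4$ of $N$ such that $m=n-S-l$ satisfies
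$$\sum_{j=m}^{m+N-1}\|a_j\|^2\le CS^{-4}.$$
By Lemma 2.1(4), $R(x_m)\le CS^{-2}$. For the same reason there is $m'\in[n-S^9,m-l]$ with $\sum_{j=m'}^{m'+l-1}\|a_j\|^2\le Cl/S^9$. Lemma 2.1(1) and the Cauchy–Schwarz inequality give
$$\|x_{m'+l}-x_{m'}\|^2\le Cl^2/S^9+C\alpha_n^2l^2\le C/S.$$
Summing Lemma 2.1(3) over the pairs $(i,i+l)$ with $m'\le i<m$, we obtain
$$\|x_{n-S}-x_m\|^2\le C\big(E(S^9)-E(S)\big)+C/S.$$

Take $q=x_m$ in the definition of $\rho(S)$ and use (5). This gives $\rho(S)\le C_1(\rho(S^9)-\rho(S))+C/S$ for a constant $C_1$. With $\vartheta=C_1/(1+C_1)<1$,
$$\rho(S)\le\vartheta\rho(S^9)+C/S.\tag{6}$$

Put $S_0=\lceil\log n\rceil$ and $S_{j+1}=S_j^9$, and let $k$ be the first index with $S_k>n^{\nu/10}$. For large $n$ we have $9^k\ge\sqrt{\log n}$. Iterating (6),
$$\rho(S_0)\le\vartheta^k+C/S_0\le C(\log n)^{-2\kappa_1}$$
for some $\kappa_1>0$. By (5) with $S'=0$, a bound of the same form holds for $E(S_0)$. Lemma 2.1(4) gives $R(x_{n-N})\le C(\log n)^{-\kappa_1}$, and the result follows. ∎

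For a single mapping, the powers $S^9$ can be replaced by multiples $2S$. This gives a polynomial rate.

**Theorem 3.2.** *Assume (2) and let $N=1$. There is $\kappa>0$, depending only on $L,\beta,\gamma,\nu$, such that $\mathcal R_n\le Cn^{-\kappa}$.*

**Proof.** Let $A\ge1$ be a constant to be chosen, and put $\ell=\lceil A\sqrt S\rceil$. Take $S_0\le S\le n^{\nu/2}$, where $S_0=S_0(A)$ ensures $2\ell\le S$. Choose $m\in[n-2S,n-S-\ell]$ with
$$\sum_{j=m}^{m+\ell-1}\|a_j\|^2\le\frac{2\ell}S\big(E(2S)-E(S)\big).$$
Put $I=\{m,\dots,n-1\}$, $\bar E=\sum_{j\in I}\|a_j\|^2$ and $G=\max_{0\le l\le\ell}\|x_{m+l}-x_m\|^2+\alpha_nS$. By Lemma 2.1(1),
$$G\le CA^2\big(E(2S)-E(S)\big)+C\alpha_nS.\tag{7}$$
For $0\le l\le\ell$, summing Lemma 2.1(3) from the pair $(m,m+l)$ onwards gives
$$\sum_{i:\ i,i+l\in I}Q(\omega_{i+l}-\omega_i)\le CG,\qquad\|x_{i+l}-x_i\|^2\le C(G+\bar E)\quad(m\le i\le n-l).\tag{8}$$

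Consider the nonempty windows $W=I\cap[u,u+\ell)$, indexed by $u\in\mathbb Z$. There are at most $3S$ of them, and a pair $i,j\in I$ lies in exactly $(\ell-|i-j|)_+$ of them. For each window,
$$2|W|\sum_{i\in W}Q(\omega_i)=\sum_{i,j\in W}Q(\omega_i-\omega_j)+2Q\Big(\sum_{i\in W}\omega_i\Big).$$
The last term is at most $\gamma\|\sum_{i\in W}d_i\|^2$, which is at most $C(G+\bar E)$ by Lemma 2.1(1) and (8). Since $|I|\ge2\ell$, we have $\sum_{j\in I}(\ell-|i-j|)_+\ge\ell^2/2$ for every $i\in I$. Summing over the windows and using (8), we get
$$c_0\ell^2\bar E\le C\ell^2G+CS(G+\bar E),$$
with $C$ independent of $A$.

Fix $A$ so large that the term containing $\bar E$ on the right is absorbed by the left. Then $E(S)\le\bar E\le CG$, and (7) gives
$$E(S)\le\vartheta E(2S)+Cn^{-\nu/2}$$
with a constant $\vartheta<1$. Iterating from $S_0$ up to $n^{\nu/2}$, we obtain $\|a_{n-1}\|^2\le E(S_0)\le Cn^{-2\kappa}$ for some $\kappa>0$. ∎

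**Remark 3.1.** The rate is also polynomial for every $N$ if the mappings are single-valued and nonexpansive. In that case $\|x_{m+N}-x_m\|$ grows by at most $4\alpha_m$ per step, and it is $O(n^{-\nu/3})$ at one of the last $n^{2\nu/3}$ steps because $E$ is bounded. Hence $\|x_{n+N}-x_n\|=O(n^{-\nu/3})$, and parts 2 and 4 of Lemma 2.1 give the crude bound $R(x_n)=O(n^{-\nu/6})$.

## 4. Lower bounds for a finite family of Lipschitz pseudocontractive mappings

**Theorem 4.1.** *Assume (2), with $L>1$ and $N\ge2$. There is $\kappa_2>0$, depending only on $N,L,\beta,\gamma,\nu$, such that the following holds for all large $n$. There are a finite-dimensional Hilbert space $H$, a unit vector $w$, and single-valued mappings $T_i:H\to H$ fixing $0$, with $T_1$ pseudocontractive and $L$-Lipschitz, $T_2$ nonexpansive and $T_3,\dots,T_N$ equal to the identity, for which (1) satisfies*
$$\|x_n-T_1x_n\|\ge(\log n)^{-\kappa_2}.$$

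The example is a cascade. A residual of size $r$ that lasts for $M$ cycles switches on the mapping of Lemma 2.2, which amplifies a tiny pulse of width $M'\approx M^{2/3}$. Meanwhile $T_2$ carries the pulse along a chain of coordinates. At the end of the chain, the pulse creates a larger residual $r'$ for $M'$ cycles, where $r'^2M'$ is a fixed fraction of $r^2M$. Only $O(\log\log n)$ stages are needed.

**Proof.** All estimates are for large $n$ and are uniform in the stage $k$.

**Step 1: time scales.** Cycle $t\ge0$ consists of the steps $Nt+1,\dots,Nt+N$. Let $t_*=\lfloor(n-1)/N\rfloor$ and
$$M_0=\lfloor n^\nu/(8N)\rfloor,\qquad M_{k+1}=\lfloor M_k^{2/3}\rfloor.$$
Let $k_*$ be the first index with $M_{k_*}<(\log n)^6$. Then $k_*\le C\log\log n$ and $M_{k_*}\ge(\log n)^4-1$.

Put $\Pi_m=\prod_{i=m}^n(1-\alpha_i)^{-1}$, so that $\Pi_{m+1}=(1-\alpha_m)\Pi_m$. For $N(t_*-2M_0)\le m\le n$ we have $\alpha_m\le C\alpha_n$ and $1\le\Pi_m\le C$. Set
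$$(\mu_0,\mu_1,\mu_2)=(1-\gamma,\ \gamma(1-\beta),\ \gamma\beta),\qquad\lambda=\mu_1+2\mu_2<1.$$
Fix a $C^2$ function $h:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.

**Step 2: the pulse.** Fix $k<k_*$. We mostly suppress the index $k$ and write
$$M=M_k,\qquad\ell=M_{k+1},\qquad J=\lfloor\lambda M/3\rfloor,\qquad I=\{-J,\dots,J\}.$$
For $j\in\mathbb Z$ define
$$g_j=\ell\log(1+e^{j/\ell}),\qquad\bar g_j=\sum_{i=0}^2\mu_ig_{j-i},\qquad\Gamma_j=g_j/\bar g_j-1.$$
We have $j\le g_j\le\ell e^{j/\ell}$ and $0<g_j-g_{j-1}\le\min\{1,g_j/\ell\}$. Consequently, for $j\in I$,
$$0<\Gamma_j\le C/\ell\le\Gamma_*,\qquad\Gamma_j\bar g_j^2\le2g_J\le CM.\tag{9}$$

Let $h_j(t)=h\big((j-J+\lambda(t_*-t))/\ell\big)$. This vanishes when $t\le t_*-M$ and $j\ge-J-2$. For $0\le t\le t_*$ put $\zeta_j(t)=h_j(t)$ at the two boundary indices $j=-J-2,-J-1$. For $j\in I$ put $\zeta_j(0)=0$ and
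$$\zeta_j(t+1)=\sum_{i=0}^2\frac{\mu_ig_{j-i}}{\bar g_j}\,\zeta_{j-i}(t).\tag{10}$$
Then $\zeta_j(t)=0$ for $t\le t_*-M$.

The weights in (10) are positive, sum to $1$, and equal $\mu_i+O(1/\ell)$. By Taylor's formula, $h_j(t)$ therefore satisfies (10) up to an error $O(\ell^{-2})$. Adding these errors over at most $M$ cycles gives
$$|\zeta_j(t)-h_j(t)|\le CM/\ell^2\le CM^{-1/3}.\tag{11}$$
Hence $\sum_{j\in I}\zeta_j(t)^2\le C\ell+CM^{1/3}\le C\ell$. By (9), there is a constant $C_2\ge1$ such that
$$\sum_{j\in I}\Gamma_j\big(\Pi_{Nt+1}\bar g_j\zeta_j(t)\big)^2\le C_2^2M\ell,\qquad0\le t\le t_*.\tag{12}$$

Now define recursively
$$r_0=\frac{\sqrt{\alpha_n}}4,\qquad\sigma_k=\frac{\delta r_k}{C_2\sqrt{M_kM_{k+1}}},\qquad r_{k+1}=\frac{\lambda\sigma_kM_k}4.$$
With the constant $\vartheta=(\lambda\delta/(4C_2))^2<1$, this gives
$$r_{k+1}^2M_{k+1}=\vartheta\,r_k^2M_k.\tag{13}$$
In particular $\sigma_k\le r_k\le1$.

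**Step 3: the mappings.** The Euclidean space $H$ has real coordinates $b,\tau,s^0,\dots,s^{k_*}$ and vector coordinates $\xi^k,v^k\in\mathbb R^{I_k}$ for $k<k_*$. Let $w$ have $b=\tau=1$ and all other coordinates zero. We normalize it at the end.

On each block $(\xi^k,v^k,s^k)$, let $T_1$ be the mapping of Lemma 2.2 for $r=r_k$ and the numbers $\Gamma_j$ of stage $k$. On the remaining coordinates let $T_1(b,\tau,s^{k_*})=(b,0,0)$. As an orthogonal sum, $T_1$ is $L$-Lipschitz and pseudocontractive, and it fixes $0$.

Write $[a]_r=\min\{r,\max\{0,a\}\}$. The coordinates of $T_2x$, marked by primes, are
$$
\begin{aligned}
&b'=\sqrt{1-\alpha_n}\,b,&&\tau'=(1-n^{-3})\tau,&&(v^k)'=0,\\
&(s^0)'=[\sqrt{\alpha_n}\,b]_{r_0},&&(s^{k+1})'=[\xi^k_{J_k}]_{r_{k+1}},\\
&(\xi^k_{-J_k})'=f_k(\tau),&&(\xi^k_j)'=\xi^k_{j-1}\quad(j>-J_k).
\end{aligned}
$$
The functions $f_k$ will be $2n^{-4}$-Lipschitz with $f_k(0)=0$. Since $(1-n^{-3})^2+4k_*n^{-8}\le1$, the mapping $T_2$ is then nonexpansive and fixes $0$.

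To choose $f_k$, we use $\tau$ as a clock. Whatever the $f_k$ are, the $\tau$-coordinate of $x_m$ satisfies
$$\tau_1=1,\qquad\tau_{m+1}=\alpha_m+(1-\alpha_m)c_m\tau_m,$$
where $c_m\in(0,1]$ is $N$-periodic and $c_1=1-\gamma$. Thus $\alpha_m\le\tau_{m+1}\le1$ and
$$\tau_{m+1}-\tau_{m+N+1}=(\alpha_m-\alpha_{m+N})(1-c_m\tau_m)+(1-\alpha_{m+N})c_m(\tau_m-\tau_{m+N}).$$
By induction these differences are nonnegative. For $m\equiv1\pmod N$ and $m\le n$, they are at least $\gamma(\alpha_m-\alpha_{m+N})\ge cn^{-2}$.

In cycle $t<t_*$, the mapping $T_2$ is evaluated at the two clock values $\tau_{Nt+2}$ and $(1-\beta n^{-3})\tau_{Nt+2}$. By the preceding bounds, all these values, together with $0$, are at mutual distance at least $n^{-5}$. Put $X_j(t)=\sigma_k\Pi_{Nt+2}\,g_j\zeta_j(t)$, and prescribe $f_k(0)=0$ and, for $t<t_*$,
$$f_k(\tau_{Nt+2})=X_{-J-1}(t),\qquad f_k\big((1-\beta n^{-3})\tau_{Nt+2}\big)=(1-\beta)X_{-J-1}(t)+\beta X_{-J-2}(t).\tag{14}$$
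Since $J/\ell\ge c(\log n)^2$, these values have modulus at most $C\ell e^{-J/\ell}\le n^{-9}$. Piecewise affine interpolation, extended by constants, gives the required $f_k$.

**Step 4: the iterates.** We prove the following statement by induction on $k\le k_*$.

$(P_k)$ *The $s^k$-coordinate of $T_2y_{Nt+2}$ equals $r_k$ whenever $t_*-2M_k\le t<t_*$.*

For $m\le n$ the $b$-coordinate satisfies $b_{m+1}\ge\alpha_m+(1-\alpha_m)^2b_m$. Hence $b_m\ge1/2$, and the $b$-coordinate of $y_m$ is at least $1/4$. This proves $(P_0)$.

Assume $(P_k)$, and let $s(t)$ be the $s^k$-coordinate of $x_{Nt+1}$. We always have $0\le s(t)\le r_k$. In the range of $(P_k)$,
$$s(t+1)=(1-\gamma)^2s(t)+\gamma r_k+O(\alpha_nr_k).$$
It follows that
$$s(t)=(1+o(1))\frac{r_k}{2-\gamma},\qquad t_*-M_k\le t\le t_*.\tag{15}$$

Let $k<k_*$. We claim that, for $t\le t_*$, the coordinates of $x_{Nt+1}$ satisfy
$$\xi_j^k=\sigma_k\Pi_{Nt+1}\bar g_j\zeta_j(t),\qquad\|v^k\|\le\delta'r_k.\tag{16}$$
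For $t\le t_*-M$ we have $\xi^k=v^k=0$, by (14) and Lemma 2.2(1), so (16) holds.

Suppose (16) holds for some $t\in[t_*-M,t_*)$. By (12) and (15), condition (4) is satisfied. By Lemma 2.2(2), the point $x_{Nt+2}$ then has $\xi_j^k=X_j(t)$ and $\|v^k\|\le\delta'r_k$. By the definition of $T_2$ and (14), the $\xi_j^k$-coordinate of $z_{Nt+2}$ is, for every $j\in I$,
$$\sum_{i=0}^2\mu_iX_{j-i}(t)=\sigma_k\Pi_{Nt+2}\,\bar g_j\zeta_j(t+1).$$
The remaining anchoring operations of the cycle change $\Pi_{Nt+2}$ into $\Pi_{N(t+1)+1}$. None of the steps using $T_2,\dots,T_N$ increases $\|v^k\|$. This proves (16).

Now let $t_*-2\ell\le t<t_*$. Then $h_J(t)=h_{J-1}(t)=1$. By (11), the $\xi_J^k$-coordinate of $y_{Nt+2}$ is
$$(1-\beta)X_J(t)+\beta X_{J-1}(t)\ge\sigma_k(J-1)(1-o(1))\ge r_{k+1}.$$
This proves $(P_{k+1})$.

**Step 5: the residual.** Apply (15) with $k=k_*$ and $t=t_*$. Between the indices $Nt_*+1$ and $n$, the coordinate $s^{k_*}$ retains at least a fraction $(1-\gamma)^2-o(1)$ of its value. So it is at least $r_{k_*}/10$ at $x_n$. Since $T_1$ sends this coordinate to zero, (13) gives
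$$\|x_n-T_1x_n\|^2\ge\frac{\vartheta^{k_*}r_0^2M_0}{100\,M_{k_*}}\ge c\,\vartheta^{C\log\log n}(\log n)^{-6}.$$
Finally, replace $w$ by $w/\sqrt2$ and each $T_i$ by $T_i(\sqrt2\,\cdot)/\sqrt2$. This divides the residual by $\sqrt2$, and the theorem follows. ∎

Together with Theorem 3.1, this determines the worst case up to the exponent.

**Corollary 4.1.** *Assume (2), with $L>1$ and $N\ge2$. Then, for all large $n$,*
$$(\log n)^{-\kappa_2}\le\mathcal R_n\le C(\log n)^{-\kappa_1}.$$

In infinite dimensions the mappings need not depend on $n$.

**Corollary 4.2.** *Under the same assumptions there are single-valued $L$-Lipschitz pseudocontractive mappings $T_1,\dots,T_N$ of $\ell^2$ with a common fixed point, and an anchor $w$, such that $\|x_n-T_1x_n\|\ge(\log n)^{-\kappa_2-2}$ for infinitely many $n$.*

**Proof.** For each large $j$, take the example of Theorem 4.1 with $n=2^j$. Replace its anchor by $w/j$ and its mappings by $T_i(j\,\cdot)/j$. Form the orthogonal sum of these examples. The anchor is square summable, the mappings retain their properties, and (1) acts separately on each summand. The residual at $n=2^j$ is therefore at least $j^{-1}(\log n)^{-\kappa_2}$. ∎

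The paper [12] also treats hemicontractive-type mappings and variable steps. The next two examples show that Theorem 3.1 fails in each of these settings.

**Example 4.1.** Let $H=\mathbb R$, $N=1$, $w=1$ and
$$T^{\theta}x=(1-\theta)x-(L-1)\max\{0,\tfrac14-|x-\tfrac14|\},\qquad0\le\theta\le1.$$
For $\theta>0$ this mapping is $L$-Lipschitz and hemicontractive, with $F(T^\theta)=\{0\}$. The iterate $x_n$ depends continuously on $\theta$ and equals $1$ when $\theta=0$. When $\theta=1$ we have $T^\theta\le0$, so $\limsup_nx_n\le0$. Hence, for every large $n$, some $\theta\in(0,1)$ gives $x_n=1/4$. For this $\theta$ we have $R(x_n)\ge(L-1)/4$.

**Example 4.2.** Keep $\alpha_m$ and $\beta$ as in (2), and let $N=2$. We construct one sequence $\gamma_m\in\{\beta/2,\beta\}$ for which $\mathcal R_n\not\to0$, even for linear isometries.

Let $k_0$ be a large constant and $n$ a large odd integer, and put $k_1=\lfloor\frac{2\nu}3\log_2n\rfloor$. In the Euclidean space with basis $e_0,\dots,e_{k_1}$ set
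$$P_\iota=\sum_{\substack{k_0\le k\le k_1\\k\equiv\iota\ (\mathrm{mod}\ 2)}}2^{-k}\big(e_{k-1}e_k^{\top}-e_ke_{k-1}^{\top}\big),\qquad\iota\in\mathbb Z/2\mathbb Z.$$
Define skew matrices $Y_1,Y_2$ by
$$\beta(1+\beta)(Y_1+Y_2/2)=P_0,\qquad\beta(1+\beta)(Y_1/2+Y_2)=P_1.$$
Then $\|Y_i\|\le1$ if $k_0$ is large. Put $T_i=\exp Y_i$ and $w=e_{k_1}$.

A cycle has type $0$ if its two values of $\gamma_m$ are $(\beta,\beta/2)$, and type $1$ if they are $(\beta/2,\beta)$. Without anchoring, a cycle of type $\iota$ is a linear nonexpansive map $G_\iota$. It equals $\mathrm{Id}+P_\iota$ plus terms of degree at least two in $Y_1,Y_2$. These matrices are tridiagonal, with entries $O(2^{-k})$ in row $k$. Hence, with $C$ independent of $k_0$ and $k_1$,
$$\|G_\iota x-e^{P_\iota}x\|\le C4^{-k}\quad\text{for unit vectors }x\in\operatorname{span}\{e_{k-1},e_k\}.\tag{17}$$

The schedule has two phases. The first starts with the first cycle after time $\sqrt n$ and uses only type $k_1+1$. The second ends at $x_n$ and uses $\lfloor2^{k-1}\pi\rfloor$ cycles of type $k$, for $k=k_1,k_1-1,\dots,k_0+1$ in turn.

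Since $P_{k_1+1}w=0$, a cycle of the first phase satisfies
$$\|x_{m+2}-w\|\le(1-\alpha_m)\|x_m-w\|+C4^{-k_1}+C\alpha_m2^{-k_1}.$$
Here $4^{-k_1}=o(\alpha_n)$, and the sum of $\alpha_m$ over these cycles tends to infinity. So this phase ends at $w+o(1)$.

The second phase has $o(1/\alpha_n)$ steps, so anchoring contributes $o(1)$ in total. By (17), its $k$-th block turns $e_k$ into $e_{k-1}$ with error $O(2^{-k})$. Thus $x_n=e_{k_0}+O(2^{-k_0})+o(1)$, and $\langle x_n,e_{k_0}\rangle\ge1/2$ if $k_0$ was fixed large enough.

It follows that $\|P_{k_0}x_n\|\ge2^{-k_0-1}$. Since $\|x-T_ix\|\ge\|Y_ix\|/2$, we get $R(x_n)\ge c$. The schedules for odd horizons $n_j$ with $n_{j+1}>n_j^2$ do not overlap, so a single sequence $\{\gamma_m\}$ serves all of them.

**Remark 4.1.** Under (2), Theorem 3.1 adds a uniform residual rate to [12, Theorem 4.1]. For $N\ge2$ and $L>1$, Corollary 4.1 shows that no bound can decay faster than every power of $1/\log n$. We do not determine the optimal exponent. The obstruction concerns the last iterate: summing Lemma 2.1(2) over $n/2\le m\le n$ with $q=p$ and using Lemma 2.1(4) gives $\min_{m\le n}R(x_m)=O(n^{-\nu/2})$ for every $N$.
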